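# The optimal speed of Newton's iteration for set-valued maps with a convex summand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized equations $f(x)+G(x)-C\ni0$ in Banach spaces. Here $f$ has a Lipschitz derivative, $C\ni0$ is closed and convex, possibly without interior, and $G$ admits near a solution the strict derivative $H(u)=Au+\|u\|D$ with no remainder. We introduce a modulus $\omega$ of the pair $(C,D)$. If $\omega(t)=o(t)$ and a regularity condition holds, a selection rule for the Newton iteration of Gaydu and Geoffroy converges as fast as the iterates of $\omega$, apart from the quadratic term due to $f$ and $o(n)$ steps. No semismoothness is needed. If $D$ is compact or the range space is reflexive, no randomized local method with bounded iterates is faster in the worst case, again up to $o(n)$ steps. For inequalities in $\ell_1$ whose nonsmooth part factors through an infinite-dimensional space $Z$, the best R-order that can be guaranteed is the conjugate of the cotype index of $Z^*$. It is at most 2, and equals 2 when $Z$ is a Hilbert space. In a model case of order 2, no deterministic method is Q-quadratic, and we determine the unavoidable loss.

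*Keywords:* Variational inclusions; $H$-differentiability; Order of convergence; Lower bounds; Cotype

## 1. Introduction

In 1972, Robinson [1] extended Newton's method to inclusions $f(x)\in C$, with $f$ smooth and $C$ a closed convex cone, and obtained quadratic convergence under a surjectivity condition. Dontchev [2] reached the same order for the generalized equation

$$f(x)+F(x)\ni0, \tag{1}$$

where $f:X\to Y$ and $F:X\rightrightarrows Y$ act between Banach spaces, by keeping $F$ in each subproblem. In 2013, Gaydu and Geoffroy [3] replaced $F$ too by a first-order model. They used the following notion, which descends from Ioffe's prederivatives [4].

**Strict $H$-differentiability** (Pang [5]). *Given a positively homogeneous $H:X\rightrightarrows Y$, the map $F$ is strictly $H$-differentiable at $\bar x$ if, for each $\delta>0$, one has $F(x)\subset F(x')+H(x-x')+\delta\|x-x'\|\mathbb B$ for all $x,x'$ close enough to $\bar x$.*

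Their iteration is

$$f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_n)+H(x_{n+1}-x_n)\ni0. \tag{2}$$

**Linear convergence** (Gaydu and Geoffroy [3]). *Let $F$ be strictly $H$-differentiable at a solution $\bar x$, with $H$ of finite outer norm. Let $H^{-1}$ have locally closed graph and be pseudo-Lipschitz at $(0,0)$ with constant $\kappa$. Let $\tilde\kappa<1/(2\kappa)$ bound both the norm and the Lipschitz constant of $\nabla f$ near $\bar x$. Then from each point near $\bar x$, some sequence satisfying (2) converges Q-linearly to $\bar x$.*

**Quadratic convergence** (Gaydu and Geoffroy [3]). *Some such sequence converges Q-quadratically if, moreover, $Y$ is a Hilbert space, $F$ has closed convex values, $H$ has compact convex values, and*

$$-f(\bar x)\in\operatorname{int}F(\bar x). \tag{3}$$

The second result rests on an appealing idea: a thick value of $F$ can absorb the first-order error of the model. Its hypotheses, however, force every point near $\bar x$ to be a solution (Remark 2.3). Moreover, (3) excludes such basic problems as pointwise inequalities in $L^2$, whose positive cone has no interior. We therefore ask how much speed thickness can buy when there is no interior.

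We answer this question for

$$F(x)=G(x)-C,\qquad H(u)=Au+\|u\|D, \tag{4}$$

where $A$ is linear and bounded, and $G(x)\subset G(x')+H(x-x')$ near a solution. The answer is given by the function

$$\omega(t)=\inf_{a\in C\cap\mathbb B}\ \sup_{d\in D}\ \operatorname{dist}(a+td,C). \tag{5}$$

Suppose that $0<\omega(t)=o(t)$, and write $\omega^{[n]}$ for its $n$th iterate at $1$. For affine $f$, and under a regularity condition, an explicit rule for choosing the steps of (2) has error at most $\omega^{[n+o(n)]}$ after $n$ steps (Theorem 3.3). For general $f$ one adds a multiple of $t^2$ to $\omega$. Our main result, Theorem 4.2, is the matching lower bound, for $D$ in a ball of radius less than 1 and either $D$ compact or $Y$ reflexive. It holds almost surely for every randomized method with bounded iterates, even one that sees the whole germ of the problem at each iterate.

Three consequences show how far the quadratic theorem of [3] can be extended.

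- For inequalities in $\ell_1$ with $D$ the closed image of the unit ball of an infinite-dimensional space $Z$, the best R-order guaranteed for all such $D$ is the conjugate of the cotype index of $Z^*$ (Theorem 5.2). Order 2 is attained for Hilbert $Z$, and no $Z$ guarantees more.
- For inequalities in $L^2((0,1)^N)$ with $D$ a ball of $H^m$, $N>2m$, and $f$ affine, the optimal R-order is $N/(N-2m)$ (Example 5.3).
- For inequalities in $L^s$ with $D$ a ball of $L^{2s}$, deterministic methods cannot be Q-quadratic. The factor they must lose at step $n$ is characterized by a summability condition (Theorem 5.4).

Section 2 contains the tools. Sections 3 and 4 prove the upper and lower bounds, Section 5 computes orders, and Section 6 discusses related work.

**Notation.** All spaces are real. The closed unit ball is $\mathbb B$, and $\mathbb B_r(x)=x+r\mathbb B$. The excess of $S$ over $S'$ is $e(S,S')=\sup_{y\in S}\operatorname{dist}(y,S')$. The R-order of a sequence $x_n\to x^*$ is $\liminf_n(\log(1/\|x_n-x^*\|))^{1/n}$.

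## 2. Background material

Throughout, $C\subset Y$ is closed and convex with $0\in C$. The set $D\subset Y$ is nonempty, closed, bounded, convex and symmetric, and $|D|=\sup_{d\in D}\|d\|$.

**Definition 2.1.** The function $\omega$ in (5) is the *absorption modulus* of $(C,D)$.

**Lemma 2.2.** *One has $0\le\omega(t)\le|D|t$, and $\omega(t)/t$ is nondecreasing. If $D$ is compact and lies in the closed linear span of $C$, then $\omega(t)=o(t)$ as $t\to0$.*

**Proof.** Taking $a=0$ gives the first claim. Replacing $a$ by $\theta a$ gives $\omega(\theta t)\le\theta\omega(t)$ for $0<\theta\le1$.

For the last claim, cover $D$ by $\varepsilon$-balls with centers $\lambda(y_i-y_i')$, $i\le m$, where $\lambda>0$ and $y_i,y_i'\in C$. For small $t$, the vector $a=t\lambda\sum_jy_j'$ lies in $C\cap\mathbb B$, and each $a+t\lambda(y_i-y_i')$ lies in $C$. Hence $\omega(t)\le\varepsilon t$. □

**Remark 2.3.** Rådström's cancellation law [6] says that $y+\varepsilon\mathbb B\subset S+\varepsilon\mathbb B$ implies $y\in S$ when $S$ is closed and convex. Under the hypotheses of the quadratic theorem of [3], choose $\varepsilon>0$ with $-f(\bar x)+2\varepsilon\mathbb B\subset F(\bar x)$. For $x$ near $\bar x$,

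$$-f(x)+\varepsilon\mathbb B\subset F(\bar x)\subset F(x)+\varepsilon\mathbb B .$$

Thus $x$ already solves (1).

**Definition 2.4.** A *gauge* is a function $\varphi:(0,1]\to(0,1)$ such that $\varphi(t)/t$ is nondecreasing and tends to $0$ as $t\to0$. We write $\varphi^n$ for its $n$th iterate and $\varphi^{[n]}=\varphi^n(1)$. A bound by $\varphi^{[n+o(n)]}$ means a bound by $\varphi^{[k_n]}$, for large $n$, with $k_n/n\to1$.

A gauge satisfies $\varphi(\theta t)\le\theta\varphi(t)$ for $0<\theta\le1$. The next lemma shows that constant factors cost only $o(n)$ iterations.

**Lemma 2.5.** *Let $\varphi$ be a gauge.*

(i) *If $M\ge1$, $\tau_0\in(0,1]$, $M\varphi(\tau_0)\le\tau_0/2$ and $\tau_{j+1}=M\varphi(\tau_j)$, then $\tau_j\le\varphi^{[j+o(j)]}$.*

(ii) *There are $t_k\in(0,1]$, with $t_1$ as small as we wish, and $\varepsilon_k\in(0,1/3]$ tending to $0$, such that $t_{k+1}\le\varphi(\varepsilon_kt_k)$ and $t_k\ge\varphi^{[k+o(k)]}$.*

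**Proof.** (i) We have $\tau_{j+1}\le\tau_j/2$ for all $j$. Fix $m$. For large $j$, $\tau_{j+1}\le M^{-m}\tau_j$, and induction gives $\tau_{j+1+i}\le M^{i-m}\varphi^i(\tau_j)$ for $0\le i\le m$. Thus $\tau_{j+m+1}\le\varphi^m(\tau_j)$ for all large $j$. Since $m$ is arbitrary, the claim follows.

(ii) The ratios $\gamma_j=\varphi^{[j+1]}/\varphi^{[j]}$ are nonincreasing and tend to $0$. Start with $t_1=\varphi^{[j]}$, where $j$ is large and $\gamma_j\le1/3$. Whenever we have reached $t_k=\varphi^{[j]}$, put $m=\lfloor(\log_3(1/\gamma_j))^{1/2}\rfloor\ge1$ and

$$\varepsilon_{k+i}=\gamma_j^{1/m}\quad(0\le i<m),\qquad t_{k+i}=\gamma_j^{\,i/m-1}\varphi^{[j+1+i]}\quad(0\le i\le m).$$

Then $\varepsilon_{k+i}\le3^{-m}$. For $i<m$, the number $\lambda=\gamma_j^{(i+1)/m-1}$ is at least 1, so

$$\varphi(\varepsilon_{k+i}t_{k+i})=\varphi(\lambda\varphi^{[j+1+i]})\ge\lambda\varphi^{[j+2+i]}=t_{k+i+1}.$$

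The block ends with $t_{k+m}=\varphi^{[j+m+1]}$, and we repeat. Each block increases $j-k$ by one, and the block lengths tend to infinity. □

A Banach space has *cotype* $q\in[2,\infty)$ if, for some $K$, all finite families satisfy $(\sum\|v_i\|^q)^{1/q}\le K\,\mathbb E\|\sum\pm v_i\|$, the signs being independent and uniform. Its *cotype index* is the infimum of these $q$, or $\infty$ if there is none. Section 5 uses two classical results.

**Theorem 2.6** (Maurey and Pisier [7]). *An infinite-dimensional Banach space with cotype index $q\in[2,\infty]$ contains, for each $n$, vectors $v_1,\dots,v_n$ with $\|\alpha\|_q\le\|\sum\alpha_iv_i\|\le2\|\alpha\|_q$ for all $\alpha\in\mathbb R^n$.*

**Theorem 2.7** (Pisier [8]). *Let $1<p<\infty$, and let $T$ be an operator from a Banach space $Z$ to a $\sigma$-finite $L^1$ space. Suppose that $\|\max_i|Tz_i|\|_1\le K(\sum\|z_i\|^p)^{1/p}$ for all finite families. Then there are $M>0$ and $a\in L^1$, with $a\ge0$ and $\int a\le1$, such that for all $z\in Z$ and measurable $E$,*

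$$\int_E|Tz|\le M\|z\|\Big(\int_Ea\Big)^{1-1/p}.$$

## 3. Local behavior of the iteration with margins

Let $F$ and $H$ be as in (4). Let $\bar x$ solve (1), and let $\Omega$ be an open ball centered at $\bar x$, or all of $X$. We assume the following.

**(A1)** $f$ is Fréchet differentiable on $\Omega$, and $\nabla f$ is Lipschitz there with constant $L\ge0$.

**(A2)** $G(x)\subset G(x')+H(x-x')$ for $x,x'\in\Omega$, and $F$ is closed-valued on $\Omega$.

**(A3)** For some $\kappa>0$ with $\kappa|D|<1$, one has $\mathbb B\subset(\nabla f(x)+A)(\kappa\mathbb B)$ for all $x\in\Omega$.

The idea is to aim at a smaller set than $C$, and to release the margin gradually. A *schedule* consists of vectors $a_n\in C\cap\mathbb B$ and weights $\mu_n\ge0$, $n\ge0$, of total mass at most 1. Put

$$C_n=\sum_{k\ge n}\mu_ka_k+\Big(1-\sum_{k\ge n}\mu_k\Big)C .$$

Since $C$ is closed and convex,

$$C_n\subset C,\qquad C_{n+1}=C_n-\mu_na_n+\mu_nC. \tag{6}$$

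Fix $\kappa'>\kappa$ with $\kappa'|D|<1$, and write $r_n=\operatorname{dist}(0,f(x_n)+G(x_n)-C_n)$.

**The rule.** If $x_n$ solves (1), take $u_n=0$. Otherwise $r_n>0$, by (6) and closedness. Choose $z_n\in G(x_n)$ and $y_n\in C_n$ with $\|f(x_n)+z_n-y_n\|\le(\kappa'/\kappa)r_n$. Using (A3), choose $u_n$ with

$$f(x_n)+z_n+(\nabla f(x_n)+A)u_n=y_n,\qquad\|u_n\|\le\kappa'r_n. \tag{7}$$

Set $x_{n+1}=x_n+u_n$.

This is a step of (2), because $z_n-y_n\in F(x_n)$ and $Au_n\in H(u_n)$. It needs only $f(x_n)$, $\nabla f(x_n)$ and $G(x_n)$.

**Lemma 3.1.** *If $x_n,x_{n+1}\in\Omega$ and $x_n$ is not a solution, then*

$$r_{n+1}\le e\big(\mu_na_n+\|u_n\|D,\ \mu_nC\big)+\tfrac L2\|u_n\|^2 .$$

**Proof.** By (A2) and the symmetry of $D$, there is $d\in D$ such that $z'=z_n+Au_n+\|u_n\|d$ belongs to $G(x_{n+1})$. By (A1) and (7),

$$f(x_{n+1})+z'=y_n+\|u_n\|d+v,\qquad\|v\|\le\tfrac L2\|u_n\|^2 .$$

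By (6), $C_{n+1}$ contains $y_n-\mu_na_n+\mu_nC$. The estimate follows. □

**Lemma 3.2.** *There are $r>0$ and $\eta,\gamma\in(0,1)$ with the following property. For every schedule of mass at most $\eta$ and every $x_0\in\mathbb B_r(\bar x)$, the iterates stay in $\Omega$ and converge to a solution $x^*$. Moreover, $\|u_0\|\le1$ and $\|u_{n+1}\|\le\gamma\|u_n\|$.*

**Proof.** Choose $\gamma\in(\kappa'|D|,1)$. Choose $\delta\in(0,1]$ such that $\kappa'(|D|+L\delta/2)\le\gamma$ and $\mathbb B_{\delta+\delta/(1-\gamma)}(\bar x)\subset\Omega$. Pick $\bar y\in(f(\bar x)+G(\bar x))\cap C$. Since $\operatorname{dist}(\bar y,C_0)\le\eta(1+\|\bar y\|)$,

$$r_0\le\eta(1+\|\bar y\|)+\|f(x_0)-f(\bar x)\|+(\|A\|+|D|)\|x_0-\bar x\| .$$

Thus $\|u_0\|\le\delta$ if $\eta$ and $r\le\delta$ are small enough.

Since $a_n\in C$, the excess in Lemma 3.1 is at most $|D|\|u_n\|$. By induction, the iterates stay in the above ball and, until a solution is reached,

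$$\|u_{n+1}\|\le\kappa'r_{n+1}\le\gamma\|u_n\| .$$

They therefore converge to some $x^*\in\Omega$, and their residuals tend to $0$. The residual $\operatorname{dist}(0,f(x)+F(x))$ is continuous and $F(x^*)$ is closed, so $x^*$ is a solution. □

**Theorem 3.3.** *Assume (A1)–(A3). In each of the following cases there are a schedule and $r>0$ such that, for every $x_0\in\mathbb B_r(\bar x)$, every sequence produced by the rule converges to a solution $x^*$ at the stated speed.*

(i) *If $\varphi$ is a gauge and $\omega(t)+Lt^2=O(\varphi(t))$ as $t\to0$, then*

$$\|x_n-x^*\|\le\varphi^{[n+o(n)]}.$$

(ii) *Suppose that $1<p\le2$ and that a single $a\in C\cap\mathbb B$ satisfies $e(a+tD,C)\le Mt^p$ for all $t>0$. Let $n^{-2}\le\lambda_n\le1$ and $\sum\lambda_n<\infty$. Then the convergence is Q-superlinear and*

$$\|x_n-x^*\|=O\big(\lambda_n^{1-p}\|x_{n-1}-x^*\|^p\big).$$

**Proof.** Take $r,\eta,\gamma$ from Lemma 3.2. We may assume that no iterate is a solution.

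(i) Choose $M_0$ with $\omega(t)+Lt^2<M_0\varphi(t)$ on $(0,1]$. Let $\tau_j$ be as in Lemma 2.5(i) with $M=\max\{1,2\kappa'M_0\}$, and choose $n_0$ with $\gamma^{n_0}\le\eta\tau_0/2$.

For $n<n_0$, take $\mu_n=0$ and $a_n=0$. For $n=n_0+j$, take $\mu_n=\eta2^{-j-1}$ and $a_n\in C\cap\mathbb B$ with

$$e(a_n+\tau_jD,C)+L\tau_j^2\le M_0\varphi(\tau_j).$$

We claim that $\|u_n\|\le\mu_n\tau_j$ for $n=n_0+j$. This holds for $j=0$ by Lemma 3.2. If it holds for $j$, then Lemma 3.1 gives

$$\|u_{n+1}\|\le\kappa'\mu_n\big(e(a_n+\tau_jD,C)+L\tau_j^2\big)\le\kappa'\mu_nM_0\varphi(\tau_j)\le\mu_{n+1}\tau_{j+1}.$$

Hence $\|x_n-x^*\|\le\|u_n\|/(1-\gamma)\le\tau_{n-n_0}$ for large $n$, and Lemma 2.5(i) applies.

(ii) Take $a_n=a$ and $\mu_n=\eta\lambda_{n+1}/\sum_k\lambda_k$. Lemma 3.1 gives $\|u_n\|=O(\lambda_n^{1-p}\|u_{n-1}\|^p)$. Since $\|u_n\|\le\gamma^n$ and $\lambda_n\ge n^{-2}$, it follows that $\|u_n\|/\|u_{n-1}\|\to0$. Therefore $\|x_n-x^*\|\sim\|u_n\|$, which proves both assertions. □

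If $C$ has interior, then $\omega$ vanishes near $0$. The R-order is then at least 2, even when $-f(\bar x)$ lies on the boundary of $F(\bar x)$.

## 4. A lower bound for all local methods

Assume $|D|<1$. A *test problem* is an inclusion

$$x+g(x)\in C,\qquad\text{where } g:Y\to Y \text{ satisfies } g(x)-g(x')\in\|x-x'\|D. \tag{8}$$

Its residual $\operatorname{dist}(x+g(x),C)$ is $(1+|D|)$-Lipschitz.

A test problem satisfies (A1)–(A3) with $X=Y=\Omega$, $f=0$, $A=I$, $L=0$ and $\kappa=1$. It also satisfies the hypotheses of the linear convergence theorem of [3]. Indeed, for $d\in D$, the map $u\mapsto u+\|u\|d$ has an inverse with Lipschitz constant $1/(1-|D|)$, so $H^{-1}$ has that Lipschitz constant too.

A *method* chooses $x_n$ as a function of a random seed and of the germs of $g$ at $x_0,\dots,x_{n-1}$. It thus knows the values of $g$ at these points and all of its generalized derivatives there. It may depend in any way on $C$, on $D$ and on the distribution of $g$. The seed is independent of $g$. We require only that the iterates be strongly measurable functions of the seed and of the parameters defining the random maps below.

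We first construct a random error that cannot be absorbed, wherever a method aims.

**Lemma 4.1.** *Suppose that $D$ is compact or $Y$ is reflexive. Let $0<\sigma<\omega(\tau)$ and $W=(C\cap\mathbb B)+\sigma\mathbb B$. There is a random vector $\xi\in D$ such that*

$$\mathbb P(y+t\xi\in W)\le5\sqrt{\tau/t}\qquad\text{for all } y\in Y,\ t>0 .$$

**Proof.** There are $d_1,\dots,d_m\in D$ such that

$$\max_i\operatorname{dist}(a+\tau d_i,C)\ge\sigma\qquad\text{for all } a\in C\cap\mathbb B .$$

If $D$ is compact, take a sufficiently fine net. If $Y$ is reflexive, the weakly compact sets $\{a\in C\cap\mathbb B\mid\operatorname{dist}(a+\tau d,C)\le\sigma\}$, $d\in D$, have empty intersection. Finitely many of them therefore have empty intersection.

Equip $Y^m$ with the maximum norm. The convex set of vectors $(a+\tau d_i-y_i)_i$, with $a\in C\cap\mathbb B$ and $y_i\in C$, is at distance at least $\sigma$ from $0$. By separation, there are $v_i\in Y^*$ with $\sum\|v_i\|=1$ and

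$$\sum_i\langle v_i,a+\tau d_i-y_i\rangle\le-\sigma$$

for all these choices. In particular, $h_i=\sup_{y\in C}\langle-v_i,y\rangle$ is finite and nonnegative. With $\alpha_i=-\langle v_i,d_i\rangle$, we get

$$\sum_i\big(\langle v_i,a\rangle+h_i+\sigma\|v_i\|\big)\le\tau\sum_i\alpha_i\qquad(a\in C\cap\mathbb B).$$

Every term on the left is nonnegative, and their sum is positive. We may thus discard the indices with $\alpha_i\le0$, and at least one index remains.

Draw $i$ with probability proportional to $\alpha_i$, and put $(w,h,d)=(v_i/\alpha_i,h_i/\alpha_i,d_i)$. Then $\langle w,d\rangle=-1$, $\langle w,\cdot\rangle\ge-h$ on $C$, and

$$\mathbb E\big(\langle w,a\rangle+h+\sigma\|w\|\big)\le\tau\qquad(a\in C\cap\mathbb B). \tag{9}$$

Let $b=h+\sigma\|w\|$, and consider the seminorm $N(z)=\mathbb E|\langle w,z\rangle|$. Use (9), also with $a=0$, together with $|\langle w,a\rangle|\le\langle w,a\rangle+2h$. This gives

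$$\mathbb Eb\le\tau,\qquad\langle w,z\rangle\ge-b\ \text{ and }\ N(z)\le2\tau\quad\text{for } z\in W. \tag{10}$$

Set $\xi=\theta d$, with $\theta$ uniform on $[0,1]$ and independent of $i$. We may assume that $\varepsilon=\tau/t\le1$.

Suppose first that $N(y)\le2\tau+2t\sqrt\varepsilon$. By (10), the event $y+t\xi\in W$ implies $t\theta\le\langle w,y\rangle+b$. Its probability is therefore at most

$$\frac{N(y)+\mathbb Eb}{t}\le3\varepsilon+2\sqrt\varepsilon\le5\sqrt\varepsilon .$$

Suppose now that $N(y)>2\tau+2t\sqrt\varepsilon$, and fix the value of $d$. If $y+t\theta d\in W$ for some $\theta\in[0,1]$, then $tN(d)\ge N(y)-2\tau>2t\sqrt\varepsilon$. By (10), any two such values of $\theta$ differ by at most $4\tau/(tN(d))\le2\sqrt\varepsilon$. This bounds the conditional probability and completes the proof. □

**Theorem 4.2.** *Let $|D|<1$, and suppose that $D$ is compact or $Y$ is reflexive. Let $\varphi$ be a gauge with $\varphi(t)=O(\omega(t))$ as $t\to0$, and let $r>0$. There is a random test problem with a solution in $\mathbb B_r(0)$ such that, for every method, almost surely either $(x_n)$ is unbounded or*

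$$\operatorname{dist}(x_n+g(x_n),C)\ge\varphi^{[n+o(n)]}.$$

**Proof.** Choose $M\ge1$ with $\varphi\le M\omega$ on $(0,1]$. Take $t_k$ and $\varepsilon_k$ from Lemma 2.5(ii), with $t_1\le r/2$. By Lemma 2.2,

$$t_{k+1}\le t_k/3,\qquad t_{k+1}\le\omega(M\varepsilon_kt_k).$$

Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_k$ given by Lemma 4.1 for $\tau=M\varepsilon_kt_k$ and $\sigma=t_{k+1}/2$. Denote the corresponding set $W$ by $W_k$.

*The problem.* Put $s_k=\sum_{j\le k}t_j\xi_j$, with $s_0=0$, and define

$$\rho_k(x)=\operatorname{dist}(x+s_{k-1},C),\qquad\psi_k=\min\{t_k,(3t_k-\rho_k)_+\},\qquad g=\sum_{k\ge1}\psi_k\xi_k .$$

Let $U_k=\{\rho_k\le3t_k\}$ and $V_k=\{\rho_k\le2t_k\}$. Then $\psi_k=0$ outside $U_k$, and $\psi_k=t_k$ on $V_k$. Since $|\rho_{k+1}-\rho_k|\le t_k$ and $3t_{k+1}\le t_k$,

$$U_{k+1}\subset V_k\subset U_k .$$

The sets $U_k\setminus V_k$ are thus pairwise disjoint. Along a segment, $\psi_k$ is 1-Lipschitz and its derivative vanishes almost everywhere outside $U_k\setminus V_k$. Integration gives

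$$\sum_k|\psi_k(x)-\psi_k(x')|\le\|x-x'\| .$$

Hence $g$ and its partial sums satisfy (8). The contraction $-g$ has a fixed point, which solves (8) and has norm at most $\sum t_k\le r$.

Suppose $x\notin U_k$, and let $j\le k$ be the first index with $x\notin V_j$. Then $g(x)=s_{j-1}+\psi_j(x)\xi_j$. Consequently,

$$\operatorname{dist}(x+g(x),C)\ge\rho_j(x)-t_j>t_j\ge t_k. \tag{11}$$

*The information available to a method.* Let $\mathcal F_k$ be generated by the seed and $\xi_1,\dots,\xi_k$. Let $n_k\le\infty$ be the first $n$ with $x_n\in U_k$.

The closed set $U_k$ is determined by $\xi_1,\dots,\xi_{k-1}$. On its complement, $g$ equals $\sum_{j<k}\psi_j\xi_j$. The runs of the method on $g$ and on this partial sum therefore coincide up to and including the choice of $x_{n_k}$. So $n_k$ and, when $n_k<\infty$, $x_{n_k}$ are $\mathcal F_{k-1}$-measurable.

Fix an integer $R\ge1$, and consider the event

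$$E_k=\{n_k<\infty,\ \|x_{n_k}\|\le R,\ x_{n_k}\in U_{k+1}\}\in\mathcal F_k .$$

On $E_k$, the point $x_{n_k}+s_{k-1}+t_k\xi_k$ is within $4t_{k+1}$ of an element of $C$ of norm at most $R+4$. It therefore lies in $(R+8)W_k$. Lemma 4.1, applied conditionally with $t=t_k/(R+8)$, gives

$$\mathbb P(E_k\mid\mathcal F_{k-1})\le5\sqrt{(R+8)M\varepsilon_k}\longrightarrow0 .$$

By the strong law for bounded martingale differences, almost surely only $o(k)$ of the events $E_1,\dots,E_k$ occur. This holds for all integers $R$ simultaneously.

*Conclusion.* Suppose that $\sup_n\|x_n\|\le R$. The sequence $n_k$ is nondecreasing, and $n_{k+1}=n_k<\infty$ is possible only on $E_k$. Hence $n_k\ge k-o(k)$. It follows that $x_n\notin U_k$ for some $k=n+o(n)$. Now (11) and Lemma 2.5(ii) give the stated bound. □

When $\omega$ is itself a gauge, we may take $\varphi=\omega$ in Theorem 4.2 and, for test problems, in Theorem 3.3. The two bounds then coincide. When $\omega(t)/t$ does not tend to $0$, Theorem 4.2 applies to every gauge.

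## 5. Optimal orders and quadratic convergence

The two theorems translate into statements about R-orders. All asymptotics in $t$ refer to $t\to0$.

**Corollary 5.1.** (i) *Assume (A1)–(A3) and $\omega(t)\le t^{p+o(1)}$ with $1<p<\infty$. For a suitable schedule, the rule converges locally with R-order at least $\min\{p,2\}$, and at least $p$ if $L=0$.*

(ii) *Let $|D|<1$, with $D$ compact or $Y$ reflexive. Assume $\omega(t)=o(t)$ and $\omega(t)\ge t^{p+o(1)}$, with $1\le p<\infty$. There is a random test problem on which every method has probability zero of converging to a solution with R-order greater than $p$.*

**Proof.** If a gauge satisfies $\varphi(t)\le t^{p+o(1)}$, then $\liminf_n(\log(1/\varphi^{[n]}))^{1/n}\ge p$. If it satisfies $\varphi(t)\ge t^{p+o(1)}$, the corresponding upper limit is at most $p$.

For (i), let $\tilde p$ be the claimed order and apply Theorem 3.3(i) with $\varphi(t)=(\omega(t)+t^{\tilde p})/(2+|D|)$. For (ii), apply Theorem 4.2 with $\varphi=\omega$. The residual at $x_n$ is at most twice its distance to any solution. □

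Now let $C$ be the positive cone of an $L^1$ space, and let $D=\overline{T(\mathbb B)}$ for an operator $T:Z\to L^1$. This covers the inequalities

$$f(x)+Ax+T\tilde g(x)\ge0,$$

where $\tilde g:X\to Z$ is an arbitrary 1-Lipschitz map.

**Theorem 5.2.** *Let $Z$ be an infinite-dimensional Banach space. Let $q\in[2,\infty]$ be the cotype index of $Z^*$, and let $p\in[1,2]$ be its conjugate exponent.*

(i) *For every bounded operator $T$ from $Z$ to a $\sigma$-finite $L^1$ space, and under (A1)–(A3), the rule converges locally with R-order at least $p$ for a suitable schedule. If $Z^*$ has cotype $q<\infty$, Theorem 3.3(ii) applies with exponent $p$.*

(ii) *There are a compact $T:Z\to\ell_1$ with $\|T\|<1$ and a random test problem on which every method has probability zero of converging to a solution with R-order greater than $p$.*

**Proof.** (i) For $p=1$, Lemma 3.2 suffices. Otherwise, let $Z^*$ have cotype $q_1<\infty$, with constant $K$ and conjugate exponent $p_1$.

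Given $z_1,\dots,z_n\in Z$, partition the measure space into sets $E_i$ on which $|Tz_i|=\max_j|Tz_j|$. Put $h_i=1_{E_i}\operatorname{sign}(Tz_i)$. Since $\|\sum\pm h_i\|_\infty\le1$, Hölder's inequality and cotype give

$$\big\|\max_i|Tz_i|\big\|_1=\sum_i\langle T^*h_i,z_i\rangle\le K\|T\|\Big(\sum_i\|z_i\|^{p_1}\Big)^{1/p_1}.$$

Take $a$ and $M$ from Theorem 2.7. For $d\in D$, let $E=\{a+td<0\}$ and $v=\int_Ea$. By Young's inequality,

$$\operatorname{dist}(a+td,C)=\int_E(t|d|-a)\le Mt\,v^{1/q_1}-v\le(Mt)^{p_1}.$$

This is the hypothesis of Theorem 3.3(ii) with exponent $p_1$. Letting $q_1$ approach $q$ gives $\omega(t)\le t^{p+o(1)}$, so Corollary 5.1(i) applies.

(ii) For each $n$, take $v_1,\dots,v_n\in Z^*$ from Theorem 2.6. The operator

$$T_nz=\tfrac12n^{-1/q}(\langle v_i,z\rangle)_{i\le n}$$

maps $Z$ to $\ell_1^n$ with norm at most 1. Split $\ell_1$ into blocks of lengths $2^k$, $k\ge1$, and let the $k$th block of $T$ be $T_{2^k}/(2k^2)$. Then $T$ is compact and $\|T\|\le\pi^2/12<1$. Lemma 2.2 gives $\omega(t)=o(t)$.

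Every $a\in C\cap\mathbb B$ has a coordinate in block $k$ that is at most $2^{-k}$. As $\|v_i\|\ge1$, the infimum of this coordinate over $D$ is at most $-2^{-k/q}/(4k^2)$. Hence, for every $k$,

$$\omega(t)\ge\frac{t\,2^{-k/q}}{4k^2}-2^{-k}.$$

Take the least $k$ with $t2^{k/p}\ge8k^2$. Then $\omega(t)\ge2^{-k}=t^{p+o(1)}$, and Corollary 5.1(ii) applies. □

The finite nets in Lemma 4.1 can be chosen in $T(\mathbb B)$. The hard problem in (ii) then has the form $g=T\tilde g$ with $\tilde g$ 1-Lipschitz. The resulting order is 2 when $Z$ is a Hilbert space, $\min\{r,2\}$ when $Z=\ell_r$ with $1<r<\infty$, and 1 when $Z=\ell_1$.

**Example 5.3.** Let $Y=L^2((0,1)^N)$, let $C$ be its positive cone, and let $D$ be the ball of radius $1/2$ in the Sobolev space $H^m$, where $m\ge1$ and $N>2m$. Then $D$ is compact in $Y$. The test problems satisfy every hypothesis of the quadratic theorem of [3] except (3).

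Put $p=N/(N-2m)$. With $a=1$, the Sobolev embedding gives, uniformly in $d\in D$,

$$\operatorname{dist}(1+td,C)^2\le\int|td|^{2p}=O(t^{2p}).$$

Conversely, divide the cube into subcubes of side $h=1/j$. Any $a\in C\cap\mathbb B$ has norm at most $h^{N/2}$ on one of them. That subcube supports a rescaled bump $d\in D$ with $d\le0$ and $\|d\|_2\ge ch^m$, where $c>0$ depends only on $N$ and $m$. So $\omega(t)\ge cth^m-h^{N/2}$.

Taking the least $j$ with $cth^m\ge2h^{N/2}$, we conclude that $\omega(t)\asymp t^p$. By Corollary 5.1, the optimal R-order on test problems is exactly $N/(N-2m)$.

We finally turn to Q-quadratic convergence. Let $1\le s<\infty$ and

$$Y=L^s(0,1),\qquad C=L^s_+,\qquad D=\{d\mid\|d\|_{2s}\le1/2\}. \tag{12}$$

For $s=1$, this is an instance of Theorem 5.2(i) with $Z$ a Hilbert space. For $s=2$, the range is a Hilbert space.

**Theorem 5.4.** *In the setting (12), let $n^{-2}\le\lambda_n\le1$. Consider the property that $x_n$ converges Q-superlinearly to a solution $x^*$ with*

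$$\|x_n-x^*\|=O\big(\lambda_n^{-1}\|x_{n-1}-x^*\|^2\big). \tag{13}$$

(i) *If $\sum\lambda_n<\infty$, then under (A1)–(A3) the rule has this property locally for a suitable schedule.*

(ii) *If $\sum\lambda_n=\infty$, then every deterministic method fails to have it on some test problem. This problem can be chosen with a solution in any prescribed ball $\mathbb B_r(0)$, $r>0$.*

*In particular, no deterministic method is Q-quadratic on all test problems.*

**Proof.** (i) For $d\in D$, $\operatorname{dist}(1+td,C)^s\le\int|td|^{2s}\le t^{2s}$. Apply Theorem 3.3(ii).

(ii) Put $\nu_0=1$ and $\nu_n=\lambda_n/(1+\lambda_1+\dots+\lambda_n)$. Then

$$\sum\nu_n=\infty,\qquad\nu_n=o(\lambda_n),\qquad1/(2n^3)\le\nu_n\le1\quad(n\ge1).$$

*Construction.* Starting from $g_{-1}=0$, we construct maps $g_n$ that are $\frac12$-Lipschitz from $L^s$ to $L^{2s}$, and such that

$$\delta_n:=\tfrac13\operatorname{dist}(x_n+g_n(x_n),C)>0 .$$

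Let $x_n$ be the point chosen by the method from the germs of $g_{n-1}$ at the earlier points.

If $\|x_n-x_j\|\le\delta_j$ for some $j<n$, call $n$ *idle* and put $g_n=g_{n-1}$. The residual is $\frac32$-Lipschitz, so $\delta_n\ge\delta_j/2>0$.

Otherwise, let $\rho_n$ be the minimum of $r$ and the distances $\|x_n-x_j\|$, $j<n$. Put

$$\chi_n(x)=\min\{\rho_n/4,(\rho_n/2-\|x-x_n\|)_+\},\qquad m_n=\min\{1,(\rho_n/\nu_n)^{2s}\}.$$

The function $\chi_n$ vanishes on each $\mathbb B_{\delta_j/2}(x_j)$, $j<n$. Earlier answers will therefore remain valid, also in the limit.

Call a non-idle $n\ge1$ *regular* if $n-1$ is non-idle, $\|x_n-x_{n-1}\|\le\rho_{n-1}/8$ and $m_n\le m_{n-1}$. Let $i(n)\ge1$ count the indices up to $n$ that are neither idle nor regular, and put $\sigma_n=2^{-i(n)-2}$.

Choose a set $E_n\subset(0,1)$ of measure $m_n$. If $n$ is regular, choose it inside $E_{n-1}$, where $x_n+g_{n-1}(x_n)$ is smallest. The mean of this function over $E_n$ is then at most its mean over $E_{n-1}$. Set

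$$g_n=g_{n-1}-\sigma_n\chi_n\cdot\big(m_n^{-1/(2s)}1_{E_n}+h_n\big).$$

Here $h_n\ge0$, with $\|h_n\|_{2s}\le1$, is chosen so that $\delta_n>0$. A normalized indicator of a sufficiently small subset of a set on which $x_n+g_{n-1}(x_n)$ is bounded has this property.

For regular $n$, we have $\rho_n\le\rho_{n-1}/8$, and $\chi_n$ is supported in $\mathbb B_{\rho_{n-1}/4}(x_{n-1})$, where $\chi_{n-1}$ is constant. The terms with a given value $i(n)=i$ therefore vary on disjoint shells. Their sum is $2^{-i-1}$-Lipschitz into $L^{2s}$ and is bounded by $2^{-i}r$.

Thus all $g_n$ and their limit $g$ satisfy (8), and $\|g\|\le r$. The fixed point of $-g$ is a solution in $\mathbb B_r(0)$, and $(x_n)$ is the run of the method on $g$.

*Contradiction.* Suppose that $x_n\to x^*$ as in the statement, and put $\varepsilon_n=\|x_n-x^*\|$. Then $\varepsilon_n\ge2\delta_n>0$. Q-superlinear convergence gives $\varepsilon_n=o(\min_{j<n}\varepsilon_j)$. So large $n$ are not idle, and

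$$\rho_n\sim\|x_n-x_{n-1}\|\sim\varepsilon_{n-1}.$$

These numbers decay faster than any geometric sequence. By (13), $\rho_n/\rho_{n-1}=o(n^{-3})$. It follows that all large $n$ are regular, with $m_n=(\rho_n/\nu_n)^{2s}$ and $\sigma_n$ equal to a constant $\sigma>0$. Using (13) again,

$$\varepsilon_nm_n^{-1/s}=O(\nu_n^2/\lambda_n)=o(\nu_n). \tag{14}$$

Let $\alpha_n$ be the mean of $x_n+g(x_n)$ over $E_n$. The mean of any $y\in L^s$ over $E_n$ has absolute value at most $\|y\|m_n^{-1/s}$. By the choice of $E_{n+1}$ and (14), for large $n$,

$$\alpha_{n+1}\le\alpha_n+\tfrac32\|x_{n+1}-x_n\|m_n^{-1/s}-\tfrac\sigma4\nu_{n+1}=\alpha_n+o(\nu_n)-\tfrac\sigma4\nu_{n+1}.$$

Hence $\alpha_n\to-\infty$. But $x^*+g(x^*)\ge0$ gives $\alpha_n\ge-\frac32\varepsilon_nm_n^{-1/s}$, which tends to $0$ by (14). This is a contradiction. □

## 6. Concluding remarks

We compare our results with the closest work known to us, and indicate their limits.

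*The iteration of Gaydu and Geoffroy.* Both (2) and the idea of absorbing its error in the values of $F$ come from [3]. We dispense with interior points and Hilbert structure, and give an explicit selection rule. In exchange, we assume the form (4), the regularity condition (A3), and the inclusion (A2) without remainder. Our limit $x^*$ need not be $\bar x$.

A remainder $\delta\|x-x'\|\mathbb B$ cannot simply be included in $D$. If $C$ has empty interior and $D\supset\delta\mathbb B$, the cancellation law gives $\omega(t)\ge\delta t$.

*Semismooth methods.* Superlinear convergence for nonsmooth problems is usually derived from semismoothness, as in Qi and Sun [9], Ulbrich [10] and, for set-valued maps, Gfrerer and Outrata [11]. Ulbrich's analysis also exploits a gap between Lebesgue exponents, in order to establish semismoothness of superposition operators. Here the nonsmooth term can be any map with increments controlled by $D$, and it is never differentiated. Theorem 4.2 shows that its derivatives would not improve the worst-case speed, beyond $o(n)$ steps.

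*Methods with margins.* Aiming inside the feasible set is a classical way to obtain finite termination when an interior point exists; see Mayne, Polak and Heunis [12] and Kolobov, Reich and Zalas [13]. The gradual release of a margin, with a superlinear recursion for the violation, is in the spirit of De Giorgi's iteration over level sets [14]. We know of no earlier determination of the optimal speed when the interior is empty.

*Lower bounds.* Adversarial constructions for local information go back to Nemirovsky and Yudin [15]. The successive unlocking of the vectors $\xi_k$ resembles the zero-chains of Carmon, Duchi, Hinder and Sidford [16]. For contractions, which correspond to $C=\{0\}$, Jang and Ryu [17] show that higher derivatives do not accelerate deterministic methods. Theorem 4.2 concerns the superlinear regime created by $C$, and Lemma 4.1 lets it cover arbitrary convex sets and randomized methods. Theorem 5.4(ii) is proved only for deterministic methods.

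## References

[1] S.M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, Numer. Math. 19 (1972) 341–347.

[2] A.L. Dontchev, Local convergence of the Newton method for generalized equations, C. R. Acad. Sci. Paris Sér. I Math. 322 (1996) 327–331.

[3] M. Gaydu, M.H. Geoffroy, A Newton iteration for differentiable set-valued maps, J. Math. Anal. Appl. 399 (2013) 213–224.

[4] A.D. Ioffe, Nonsmooth analysis: differential calculus of nondifferentiable mappings, Trans. Amer. Math. Soc. 266 (1981) 1–56.

[5] C.H.J. Pang, Generalized differentiation with positively homogeneous maps: applications in set-valued analysis and metric regularity, Math. Oper. Res. 36 (2011) 377–397.

[6] H. Rådström, An embedding theorem for spaces of convex sets, Proc. Amer. Math. Soc. 3 (1952) 165–169.

[7] B. Maurey, G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math. 58 (1976) 45–90.

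[8] G. Pisier, Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations, Math. Ann. 276 (1986) 105–136.

[9] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993) 353–367.

[10] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, SIAM J. Optim. 13 (2002) 805–841.

[11] H. Gfrerer, J.V. Outrata, On a semismooth* Newton method for solving generalized equations, SIAM J. Optim. 31 (2021) 489–517.

[12] D.Q. Mayne, E. Polak, A.J. Heunis, Solving nonlinear inequalities in a finite number of iterations, J. Optim. Theory Appl. 33 (1981) 207–221.

[13] V.I. Kolobov, S. Reich, R. Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, arXiv:1905.05660.

[14] E. De Giorgi, Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari, Mem. Accad. Sci. Torino Cl. Sci. Fis. Mat. Nat. (3) 3 (1957) 25–43.

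[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[16] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020) 71–120.

[17] U. Jang, E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947 (2026).
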